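# Coded Offloading for Private Federated Learning with Trainable Fourier Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** In coded federated learning, clients upload parity data so that a server can compute on their behalf. Existing schemes of this kind fix the features in advance and leave the server a linear regression. We show that parity data can also hand the server a training problem that the clients are not known to be able to solve, with information-theoretic privacy. Each parity record is a sum of a few secretly chosen records. From these sums, a computationally unbounded server recovers the whole empirical characteristic function and trains both layers of a Fourier feature network. For $d$-bit records this task contains learning parity with noise, which costs $2^{\Omega(d)}$ by statistical queries and $2^{O(d/\log d)}$ by the best known algorithm. Our first scheme costs the client $2^{O(\sqrt d)}$ and is private at every sufficiently diverse dataset. Our main scheme costs $2^{\tilde O(d^{2/3})}$, is differentially private at every dataset, and succeeds on the diverse ones. We also prove a converse that allows unlimited interaction and server power: private offloading yields nondeterministic certificates that random labels cannot be learned. Under stated conjectures, this makes the first exponent optimal and rules out polynomial-time clients for deep networks.

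## I. Introduction

Edge devices hold data but have little computing power. A multi-access edge computing (MEC) server has the computing power but cannot be trusted with the data. CodedFedL, due to Prakash et al. [1], connects the two by coding. Each client maps its records through random Fourier features and uploads random linear combinations of the results, which the server uses in place of straggling clients. The frequencies are drawn before encoding and are never trained. Extending the approach to neural networks is left open in [1].

Once the frequencies are trainable, the server's computing power matters far more. On $d$-bit records, fitting one Fourier feature contains the problem of learning parity with noise. A server could solve it by exhaustive search from $O(d)$ raw records, but the known private approaches are expensive for the client. Statistical queries, the standard model for exchanging noisy gradients or feature averages, need $2^{\Omega(d)}$ queries or exponentially small error [6]. Training at the client takes time $2^{O(d/\log d)}$ with the best known algorithm, even without privacy [8]. We ask whether coding lets a weak client use the server's power privately, and how far this can go.

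**Overview of Results**:

- *Sparse Parity Encoding*: The client adds raw records before any feature map is applied. Fourier features turn sums into products, so one upload serves all frequencies. The cost is $2^{O(\sqrt d)}$, with pure privacy at every dataset whose sums mix well (Theorem 1). As in [1], this guarantee depends on the dataset.

- *Privacy for Every Dataset*: Our main result removes that dependence (Theorem 2). The client reveals coordinates in stages, and the server tests each stage before the next is sent. The cost is $2^{\tilde O(d^{2/3})}$. To our knowledge, no earlier differentially private protocol for this task costs the client less than solving the problem itself.

- *Limits of Offloading*: Any private protocol with client cost $T$ gives nondeterministic circuits of size $\mathrm{poly}(T)$ that tell random labels from learnable ones (Theorem 3). The theorem is unconditional. The lower bounds drawn from it rest on conjectures stated in Section IV.

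**Related Works**: Later studies of coded federated learning sharpen its privacy and convergence analysis [2], [3], or share padded data among clients [4]. Compressive learning releases noisy Fourier coefficients at frequencies fixed in advance [5]. Locally private learning has the power of statistical queries [7]. General private query release needs few records but exponential client time [9].

Sums of examples are known to rerandomize noisy linear equations, by work of Lyubashevsky [10], Regev [11] and Brakerski et al. [12]. Theorem 1 turns that idea into a privacy guarantee. Private mixup [13] also averages records, but relies on added Gaussian noise. Theorem 2 follows the propose-test-release principle [14], with the difficulty that the party able to run the test must not see the data. Its analysis borrows the division into structured and spread cases from work on sunflowers [15].

Cryptographic hardness results for private summaries [16]–[18] require the decoder to be efficient, a restriction whose importance is noted in [17]. They do not apply to a powerful server. Theorem 3 adapts the instance-hiding argument of Abadi, Feigenbaum and Kilian [19]. We reach their setting by soft covering [20], in the spirit of reductions from privacy to stability [21].

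Section II gives the model, Section III the schemes, and Section IV the converse. Section V concludes. Table I lists the notation, and all proofs are in the Appendices.

**Table I: Main notations**

| Symbol | Meaning |
|---|---|
| $\mathbb G=\mathbb Z_q^d$ | record space, with $q$ a power of two |
| $b=d\log_2 q$ | bits per record |
| $D=(z_1,\dots,z_\ell)$ | one client's dataset |
| $\chi_\omega(z)$ | $\exp(2\pi i\langle\omega,z\rangle/q)$, for $\omega\in\mathbb G$ |
| $\hat D(\omega)$ | $\frac1\ell\sum_k\chi_\omega(z_k)$ |
| $K_D$ | law of the transcript on dataset $D$ |

## II. Problem Setup and MEC Model

### A. Federated Learning with Trainable Fourier Features

The first $d-1$ coordinates of a record are quantized features $x$. The last is $0$ or $q/2$ and encodes a label $y=\pm1$. The model is a two-layer network

$$h(x)=\sum_s v_s\cos\!\big(2\pi\langle\omega_s,x\rangle/q+\varphi_s\big),\qquad \sum_s|v_s|\le V. \tag{1}$$

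Its width, weights, phases and integer frequencies are all trainable.

An *$\alpha$-estimate* of $D$ is a function $\tilde c$ with $|\tilde c(\omega)-\hat D(\omega)|\le\alpha$ for every $\omega\in\mathbb G$. The label is itself a character of the record. Hence $(y-h(x))^2$ is a combination of characters whose coefficients have total modulus at most $(1+V)^2$. An $\alpha$-estimate therefore gives the client's empirical loss for every network (1) to within $\alpha(1+V)^2$.

With one estimate per client, the server can minimize the global loss to within $2\alpha(1+V)^2$. No client has to respond during training, and the clients' distributions may be unrelated. It thus suffices to study a single client.

### B. Compute and Privacy Models

The server is computationally unbounded, so encryption offers no protection. It follows the protocol and sees the whole transcript. The *client cost* is the size of the dataset plus the client's computation and communication. The notation $\tilde O$ hides powers of $\log(dq/\alpha)$, where $0<\alpha\le1$.

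A protocol is *$(\epsilon,\delta)$-private at $D$* if, for every $D'$ obtained by replacing one record with any element of $\mathbb G$ and every event $E$,

$$K_D(E)\le e^\epsilon K_{D'}(E)+\delta\quad\text{and}\quad K_{D'}(E)\le e^\epsilon K_D(E)+\delta.$$

It is *differentially private* if this holds at every $D$. Publishing one random record gives $\delta=1/\ell$, so a meaningful guarantee requires $\ell\delta\ll1$.

### C. Data Model

Let $t$ be a positive integer and $\kappa\ge1$. A distribution $\mu$ on $\mathbb G$ is *$(t,\kappa)$-mixing* if

$$\sum_\omega|\hat\mu(\omega)|^t\le\kappa,\qquad\text{where }\hat\mu(\omega)=\mathbb E_{z\sim\mu}\chi_\omega(z).$$

A dataset is mixing if its empirical distribution is. All densities below are relative to the uniform distribution. By Fourier inversion, a sum of at least $t$ independent draws from a mixing distribution has density at most $\kappa$.

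A slight perturbation of the features is enough for mixing.

**Lemma 1.**

(i) Draw features from any distribution, and resample each coordinate uniformly and independently with probability $\sigma$. Then assign the label by any rule. If $t$ is even and $\sigma t\ge\ln(dq)$, the record distribution is $(t,eq)$-mixing.

(ii) A dataset of $\ell$ independent draws from a $(t,\kappa)$-mixing distribution is $(t,e\kappa)$-mixing, except with probability at most $2^{b+2}\exp\!\big(-\ell\,2^{-2b/t}/(4t^2)\big)$.

## III. Proposed Coded Offloading Schemes

### A. Sparse Parity Encoding

To form a *parity record of weight $w$*, the client draws $w$ indices independently and uniformly from $\{1,\dots,\ell\}$ and flips a fair coin. On heads it outputs the sum of the indexed records. On tails it outputs a uniform element of $\mathbb G$. The indices and the coin are secret, and are drawn afresh for each parity record.

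A parity record $Y$ satisfies

$$\mathbb E\,\chi_\omega(Y)=\tfrac12\hat D(\omega)^w\qquad(\omega\ne0). \tag{2}$$

Two consecutive weights determine $\hat D$. Define

$$u_\alpha(w)=\big\lceil64(2b+3)(2/\alpha)^{2w+2}\big\rceil.$$

**Lemma 2.** For every $D$, given $u_\alpha(w)$ parity records of each of the weights $w$ and $w+1$, the server obtains an $\alpha$-estimate with probability at least $1-2^{-b}$.

### B. One-Shot Upload

**Theorem 1.** Let the client upload $u=u_\alpha(t+1)$ parity records of each of the weights $t+1$ and $t+2$. If

$$\ell\ge\max\big\{2t\,2^{b/t},\ 4e(t+2)u\kappa/\epsilon\big\},$$

then the upload is $(\epsilon,0)$-private at every $(t,\kappa)$-mixing dataset. For $t=\Theta(\sqrt b)$ and $\epsilon\le1$, it gives an $\alpha$-estimate with probability at least $1-2^{-b}$ at client cost $\kappa\epsilon^{-1}(2/\alpha)^{O(\sqrt b)}$.

*Remark 1.* Some condition on the data is needed. If all records but one lie in a small subgroup, a sum containing the exceptional record reveals its coset. The mixing condition excludes this, but it involves $2^b$ terms, and we know no way for the client to check it within its budget.

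### C. Staged Upload

We now let the server run a check. Coordinates are revealed gradually, so that any concentration of the sums shows up while it is still too mild to expose a record. Batches shrink from stage to stage, so that a concentration too rare for an early test to see is very unlikely to occur in a late batch.

Fix $t$, $\kappa$, a block length $a$ and a number $\beta\in(0,1)$. Put

$$A=q^a,\qquad L=\lceil d/a\rceil,\qquad w=t+L+1.$$

Stage $i\in\{1,\dots,L+1\}$ uses the group $\mathbb G_i$ of the first $\min(ai,d)$ coordinates. Its weight and batch size are

$$w_i=t+i,\qquad u_i=u_\alpha(w-1)\,(3w)^{L+1-i}.$$

The test uses the parameters

$$M=w^2u_1,\quad \Theta=8\kappa u_1,\quad m=wA,\quad H=\big\lceil bw^2A+4\ln(3M/\beta)\big\rceil.$$

Here $M$ bounds the total number of indices that the client draws.

A *grid* for stage $i$ is any $w_i\times m$ array $Z$ of elements of $\mathbb G_i$. Let $p_Z$ be the density of the sum formed by choosing one uniformly random entry from each row, and let

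$$S_Z=\{y\in\mathbb G_i:p_Z(y)\ge\Theta/2\}.$$

For $i=1,\dots,L+1$, the parties take the following steps.

**Step 1**: The client generates $u_i$ parity records of weight $w_i$ and sends their projections to $\mathbb G_i$.

**Step 2**: If $i\le L$, the server checks whether some $S_Z$ contains at least $H$ of them, counted with multiplicity. If so, the protocol aborts.

The last two stages contain complete parity records of consecutive weights, which the server decodes by Lemma 2.

**Theorem 2.** Let $r$ be the least positive integer with $(3w)^r\ge300w^2H/\beta$, and let $\Gamma=\Theta^2A^r$. Suppose that $0<\epsilon\le1$ and

$$\ell\ge\max\big\{M(\Gamma+3)/\epsilon,\ 3M^2/\beta\big\}. \tag{3}$$

Then the following hold.

1. The staged upload is $(\epsilon,\beta/\ell)$-differentially private.
2. On every dataset, the probability that it finishes without giving an $\alpha$-estimate is at most $2^{-b}$.
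3. On every $(t,\kappa)$-mixing dataset, it aborts with probability at most $2^{-b}$.

For $t=O(d^{2/3})$, $a=\lceil d^{1/3}\rceil$ and $\beta=2^{-d^{1/3}}$, these guarantees are attained at client cost

$$\kappa^2\epsilon^{-1}\,2^{\tilde O(d^{2/3})}.$$

By Lemma 1, the theorem covers arbitrary labels and any feature distribution perturbed at rate $\sigma\ge d^{-2/3}\ln(dq)$.

*Remark 2.* The server need not be trusted to run the test. The test reads only released records, and it can be evaluated in space polynomial in $u_1$ and $H$. Since $\mathrm{IP}=\mathrm{PSPACE}$ [22], the client can demand an interactive proof that the test passed, with soundness error $\beta/M$ and polynomial overhead. This error is added to the bound (9) in Appendix B, so $\delta$ at most doubles.

## IV. Analyzing the Limits of Offloading

In this section $q=2$, and the protocol is arbitrary. Client cost $T$ means that the dataset and transcript have at most $T$ bits, and that the client is a Boolean circuit of size $T$ with at most $T$ fair coins. The server's last message is a circuit $h$ that predicts labels.

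The protocol *learns* $\mu$ if, given $\ell$ independent records from $\mu$, it achieves $\Pr_\mu[h(x)=y]\ge0.7$ with probability at least $0.995$. A nondeterministic circuit accepts an input if some witness makes it output one.

**Theorem 3.** Let $\delta\le10^{-5}/(d\ell)$. Consider a protocol with client cost $T$ that is $(\epsilon,\delta)$-private at all but a $\delta$ fraction of datasets. There is a nondeterministic circuit of size $(Te^\epsilon)^{O(1)}$, whose input is a list of records, such that:

1. It accepts independent uniform records with probability at least $0.9$.
2. For every $\mu$ that the protocol learns, it accepts independent records from $\mu$ with probability at most $0.1$.

A witness that data can be fitted is simply a good model. This circuit supplies witnesses in the opposite direction. We use two conjectures about such witnesses.

**Conjecture A.** Let $\mu$ range over the distributions with uniform features and a parity label that is flipped with probability $0.1$. Any nondeterministic circuit with properties 1 and 2 for all these $\mu$ has size $2^{\Omega(\sqrt d)}$.

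**Conjecture B** (Rudich [23]). There is no NP/poly-natural property useful against P/poly. That is, no nondeterministic circuits of size $2^{O(k)}$ accept a constant fraction of the truth tables on $k$ bits while accepting only functions of superpolynomial circuit complexity.

Conjecture A is formulated here and is not a standard assumption. Theorems 1 and 3 together give such circuits of size $2^{O(\sqrt d)}$, and we know of no smaller ones.

**Corollary.** Consider protocols that are private as in Theorem 3, with $\epsilon=O(\log d)$.

(i) Under Conjecture A, the optimal client cost of learning noisy parities is $2^{\Theta(\sqrt d)}$.

(ii) Under Conjecture B, no polynomial client cost suffices to learn all size-$d$ circuits under uniform features. The same then holds for ReLU networks with $O(d)$ units and unrestricted depth.

## V. Conclusion

Coding across records lets an untrusted server train Fourier features at a client cost far below that of statistical queries or of any known local algorithm. The privacy guarantee can be made to hold for every dataset. The converse ties any further improvement to nondeterministic circuit complexity.

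These results are asymptotic. The server uses exhaustive search, and we make no claim of practical speed. Three questions remain open. The first is whether the exponent $2/3$ in Theorem 2 can be lowered to $1/2$. The second is whether that theorem can hold with $\delta=0$, since our $\ell\delta$ is negligible in $d$ but not in $\ell$. The third is whether privacy and successful completion can both hold without a mixing condition.

## Appendix A: Proofs of Lemma 1, Lemma 2 and Theorem 1

We use two elementary facts. By Hoeffding's inequality for the real and imaginary parts, the average $X$ of $u$ independent complex variables of modulus one satisfies

$$\Pr\big[|X-\mathbb EX|>\zeta\big]\le4e^{-u\zeta^2/4}. \tag{4}$$

Next, let $\mu$ be $(t,\kappa)$-mixing, and suppose that $|g(\omega)|\le|\hat\mu(\omega)|+2^{-b/t}/t$ for every $\omega$. Minkowski's inequality gives

$$\sum_\omega|g(\omega)|^t\le(\kappa^{1/t}+1/t)^t\le e\kappa. \tag{5}$$

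**Proof of Lemma 1.** Let $\mu_x$ be the law of the perturbed features. A frequency with $k$ nonzero coordinates has $|\hat\mu_x(\omega)|\le(1-\sigma)^k$. Hence

$$\sum_\omega|\hat\mu_x(\omega)|^t\le(1+qe^{-\sigma t})^{d-1}\le e.$$

For even $t$, Parseval's identity gives $\sum_\omega|\hat\mu(\omega)|^t=q^d\Pr[S=S']$, where $S$ and $S'$ are independent sums of $t/2$ records. The same identity holds for $\mu_x$ with $q^{d-1}$ in place of $q^d$. Equal sums have equal feature parts, which proves (i).

For (ii), apply (4) with $\zeta=2^{-b/t}/t$, take a union bound over $\omega$, and use (5). ∎

**Proof of Lemma 2.** Set $\tilde c(0)=1$ and $\zeta=\frac12(\alpha/2)^{w+1}$. Fix $\omega\ne0$ and write $c=\hat D(\omega)$. Let $\xi_0$ and $\xi_1$ be twice the averages of $\chi_\omega$ over the two batches. By (2) and (4),

$$|\xi_0-c^w|\le\zeta\quad\text{and}\quad|\xi_1-c^{w+1}|\le\zeta$$

for all $\omega\ne0$, except with probability at most $8\cdot2^be^{-2b-3}\le2^{-b}$.

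The server outputs any $\tilde c$ in the closed unit disc that satisfies the same two inequalities. The identity

$$c^w(c-\tilde c)=(c^{w+1}-\tilde c^{w+1})-\tilde c\,(c^w-\tilde c^w)$$

gives $|c|^w|c-\tilde c|\le4\zeta$. By symmetry, $|\tilde c|^w|c-\tilde c|\le4\zeta$. One of $|c|$ and $|\tilde c|$ is at least $|c-\tilde c|/2$. Therefore $(|c-\tilde c|/2)^{w+1}\le2\zeta$, which means $|c-\tilde c|\le\alpha$. ∎

**Proof of Theorem 1.** Let $D$ be $(t,\kappa)$-mixing and let $D'$ be a neighbor. Then $|\hat D-\hat D'|\le2/\ell\le2^{-b/t}/t$, so (5) applies to $g=\max(|\hat D|,|\hat D'|)\le1$.

Let $p$ and $p'$ be the densities of a sum of $w\ge t+1$ draws from $D$ and $D'$. Fourier inversion gives

$$|p(y)-p'(y)|\le\sum_\omega|\hat D(\omega)^w-\hat D'(\omega)^w|\le\frac{2w}{\ell}\sum_\omega g(\omega)^{w-1}\le\frac{2ew\kappa}{\ell}.$$

A parity record has density $(1+p)/2$ or $(1+p')/2$. Its absolute log-likelihood ratio is thus at most $|p-p'|$. Summing over the $2u$ independent parity records gives at most $4e(t+2)u\kappa/\ell\le\epsilon$. Accuracy follows from Lemma 2, and the cost follows by substituting $t=\Theta(\sqrt b)$. ∎

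## Appendix B: Proof of Theorem 2

Imagine that all batches are generated in advance, with the transcript cut off at the first abort. Part 2 then follows from Lemma 2. Let $U_i$ denote the uniform distribution on $\mathbb G_i$.

### 1) Mixing datasets pass the tests

Markov's inequality gives $U_i(S_Z)\le2/\Theta$. On a mixing dataset, each projected parity record has density at most $\kappa$. For a fixed grid, the probability of at least $H$ hits is therefore at most

$$(2\kappa u_i/\Theta)^H\le4^{-H}.$$

There are at most $2^{bwm}\le2^H$ grids per stage. The abort probability is at most $L2^{-H}\le2^{-b}$, which proves part 3.

### 2) Two kinds of concentration

For privacy, fix arbitrary neighbors $D$ and $D'$. Let $\nu$ be the empirical distribution of their $\ell-1$ common records. The *reference execution* draws all summands from $\nu$. Denote its transcript law by $K_0$.

Let $p_{i,k}$ be the density on $\mathbb G_i$ of a projected sum of $k\ge0$ independent draws from $\nu$. We leave projections implicit. Dropping $j$ blocks shrinks the group by a factor of at most $A^j$, so

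$$p_{i,k}(y)\le A^j\,p_{i-j,k}(y)\quad(0\le j<i),\qquad p_{i,k}(y)\le A^i. \tag{6}$$

Consider a tuple of $w_i$ independent draws from $\nu$, with sum $y$. For $J\subseteq\{1,\dots,w_i\}$, let $y_{-J}$ be the sum with the entries in $J$ omitted. Call the tuple *heavy* if $p_{i,w_i}(y)>\Theta^2$. Call it *spread* if it is heavy and

$$p_{i,w_i-|J|}(y_{-J})\le A^{|J|}\,p_{i,w_i}(y)\quad\text{for every }J.$$

Let $\tau_i$ and $\phi_i$ be the probabilities that the tuple is heavy and spread, respectively. We show that the test detects spread tuples, and that all other heavy tuples are accounted for by earlier stages.

**Claim 1.** If $\phi_j\le50H/u_j$ for all $j\le i$, then $\tau_i\le100H/u_i$.

*Proof.* A heavy tuple that is not spread has a set $J$ of some size $k\ge1$ with

$$p_{i,w_i-k}(y_{-J})>A^k\Theta^2.$$

By (6), this forces $k<i$ and $p_{i-k,w_i-k}(y_{-J})>\Theta^2$. Since $w_i-k=w_{i-k}$, the remaining entries form a heavy tuple for stage $i-k$. A union bound over $J$ gives

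$$\tau_i\le\phi_i+\sum_{k=1}^{i-1}w^k\tau_{i-k}.$$

Now use induction and $u_{i-k}=(3w)^ku_i$ to obtain

$$\tau_i\le\frac{50H}{u_i}+\frac{100H}{u_i}\sum_{k\ge1}3^{-k}=\frac{100H}{u_i}.\qquad∎$$

**Claim 2.** If $\phi_i>50H/u_i$, then batch $i$ of the reference execution passes its test with probability at most $e^{-H/4}$.

*Proof.* Write $p=p_{i,w_i}$, and let $P$ be the distribution with density $p$. Define

$$f(y)=|\mathbb G_i|\Pr[\text{the tuple is spread and has sum }y].$$

Then $\mathbb E_{U_i}f=\phi_i$. The support of $f$ lies in $\{p>\Theta^2\}$, which has uniform measure at most $\Theta^{-2}$. Hence

$$\mathbb E_{U_i}\big[f\,\mathbf 1\{f\ge\Theta\}\big]\ge\phi_i-1/\Theta. \tag{7}$$

Fill a grid $Z$ with independent draws from $\nu$. A *transversal* selects one entry from each row. Let $f_Z(y)$ be $|\mathbb G_i|$ times the fraction of transversals that are spread and have sum $y$. Then $f_Z\le p_Z$ and $\mathbb Ef_Z(y)=f(y)$.

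To bound the second moment, choose two transversals independently. They select the same position in exactly the rows $J$ with probability at most $m^{-|J|}$. Condition on this, and on the entries of a first transversal that is spread with sum $y$. The second transversal has fresh entries outside $J$. It therefore has sum $y$ with probability

$$p_{i,w_i-|J|}(y_{-J})/|\mathbb G_i|\le A^{|J|}p(y)/|\mathbb G_i|.$$

Summing over $J$ and using $m=wA$ gives

$$\mathbb Ef_Z(y)^2\le f(y)p(y)(1+A/m)^{w_i}\le e\,f(y)p(y).$$

Suppose that $f(y)\ge\Theta$. The Paley–Zygmund inequality yields

$$\Pr[y\in S_Z]\ge\Pr\big[f_Z(y)\ge f(y)/2\big]\ge\frac{f(y)}{4e\,p(y)}.$$

Multiply by $p(y)$, average over $y\sim U_i$, and apply (7) with $1/\Theta\le H/u_i$:

$$\mathbb E\,P(S_Z)\ge\frac{\phi_i-1/\Theta}{4e}\ge\frac{49H}{4e\,u_i}\ge\frac{4H}{u_i}.$$

Fix a grid attaining this bound. Each record in the batch has law $(P+U_i)/2$, so the number of hits in $S_Z$ is binomial with mean at least $2H$. By the Chernoff bound, it is below $H$ with probability at most $e^{-H/4}$. ∎

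### 3) The effect of one use of the differing record

Let $i^*$ be the first $i\le L$ with $\phi_i>50H/u_i$, or $L+1$ if there is none. This index depends only on $\nu$.

A *slot* is one summand position in one parity record. For a slot $s$ in stage $i$, let $K^s$ be the transcript law when $s$ holds the differing record of $D$ and all other slots are drawn from $\nu$.

*Case $i\le i^*$.* Put $\eta_i=100H/\big(u_i(3w)^r\big)$. Let $P'$ be the law on $\mathbb G_i$ of the sum that contains $s$. We claim that

$$P'(F)\le\Gamma\,U_i(F)+\eta_i\quad\text{for every }F\subseteq\mathbb G_i.$$

For $i\le r$, this follows from $|\mathbb G_i|\le A^r\le\Gamma$.

For $i>r$, single out $w_{i-r}\le w_i-1$ of the summands drawn from $\nu$. By (6), their sum has density at most $A^r\Theta^2=\Gamma$ on $\mathbb G_i$, outside a set of probability $\tau_{i-r}$. Since $i-r<i^*$, Claim 1 gives $\tau_{i-r}\le\eta_i$. The claimed inequality thus holds for this partial sum. Adding the other summands preserves it, because they are independent and $U_i$ is translation invariant.

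In the reference execution, the law of this parity record is at least $U_i/2$. Under $K^s$ its law is $(P'+U_i)/2$. All other parity records are independent of it and have the same laws in both executions. Hence, for every event $E$,

$$K^s(E)\le(\Gamma+1)K_0(E)+\eta_i. \tag{8}$$

*Case $i>i^*$.* Couple the two executions so that they differ only in slot $s$. Their transcripts agree unless batch $i^*$ passes its test. By Claim 2,

$$K^s(E)\le K_0(E)+e^{-H/4}. \tag{9}$$

### 4) Summing over slots

There are at most $M$ slots. Each selects the differing record independently with probability $1/\ell$. Split according to whether zero, one, or at least two slots do so:

$$K_D(E)\le K_0(E)+\frac1\ell\sum_sK^s(E)+\frac{M^2}{\ell^2}.$$

Stage $i$ has at most $wu_i$ slots, and there are at most $w$ stages. By (8) and (9),

$$K_D(E)\le\Big(1+\frac{M(\Gamma+1)}{\ell}\Big)K_0(E)+\frac1\ell\Big(\frac{100w^2H}{(3w)^r}+Me^{-H/4}+\frac{M^2}{\ell}\Big).$$

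Each term in the last bracket is at most $\beta/3$, by the choices of $r$ and $H$ and by (3).

On $D'$, no slot selects the differing record with probability at least $1-M/\ell$. Since $M/\ell\le1/2$, this gives $K_{D'}(E)\ge e^{-2M/\ell}K_0(E)$. Therefore

$$K_D(E)\le e^{M(\Gamma+3)/\ell}K_{D'}(E)+\beta/\ell\le e^\epsilon K_{D'}(E)+\beta/\ell.$$

The neighbors were arbitrary, so part 1 follows.

### 5) Client cost

For the stated parameters, $w=O(d^{2/3})$. Hence $\log u_1$ and $\log M$ are $\tilde O(d^{2/3})$. The quantities $\log A$, $\log H$ and $r$ are $\tilde O(d^{1/3})$, so $\Gamma=\kappa^22^{\tilde O(d^{2/3})}$. Thus (3) holds with $\ell=\kappa^2\epsilon^{-1}2^{\tilde O(d^{2/3})}$. The client performs $O(M)$ random draws and additions in $\mathbb G$. ∎

## Appendix C: Proof of Theorem 3

Let $s$ be the least power of two with $s\ge10^5e^\epsilon\ell$. A *pool* $X$ is an $\ell\times s$ array of records. To run the protocol on $X$, form $D$ by choosing one uniformly random entry from each row. Write $K_X$ for the resulting law of the transcript $\pi$, and $\bar K$ for its average over uniform pools.

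### 1) The transcript is almost independent of a uniform pool

Let $X_k$ be row $k$, and let $D_{-k}$ be the selected records of the other rows. Independence of the rows gives

$$I(X;\pi)\le\sum_kI(X_k;\pi\mid X_{-k})\le\sum_kI(X_k;\pi\mid D_{-k}).$$

The second inequality holds because $X_k$ is independent of $(X_{-k},D_{-k})$, and the other rows affect $\pi$ only through $D_{-k}$.

Fix $k$ and $D_{-k}$. Let $Q_z$ be the transcript law when record $k$ equals $z$, and let $\bar Q$ be its average over uniform $z$. Put $\Lambda(z,\pi)=Q_z(\pi)/\bar Q(\pi)\le2^d$.

Given the selected entry and $\pi$, every other entry of the row is uniform and has mean $\Lambda$ equal to one. Jensen's inequality gives

$$I(X_k;\pi\mid D_{-k})=\mathbb E\ln\Big(\frac1s\sum_{c=1}^s\Lambda(X_{k,c},\pi)\Big)\le\mathbb E\ln\Big(1+\frac{\Lambda(z_k,\pi)}s\Big).$$

Suppose that the protocol is private at $D$, and let $E=\{\pi:\Lambda(z_k,\pi)>2e^\epsilon\}$. Averaging the privacy inequality over replacements of record $k$ gives

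$$K_D(E)\le e^\epsilon\bar Q(E)+\delta\le K_D(E)/2+\delta.$$

Including the exceptional datasets, $\Pr[\Lambda(z_k,\pi)>2e^\epsilon]\le3\delta$. Hence, in nats,

$$I(X;\pi)\le\ell\big(2e^\epsilon/s+3\delta d\big)\le5\cdot10^{-5}.$$

By Pinsker's inequality, the joint law of $(X,\pi)$ is within total variation distance $0.005$ of the product of its marginals.

### 2) The likelihood ratio does not involve the server

Let $N(X,\pi)$ count the row selections and coin strings for which the client, receiving the server messages in $\pi$, sends the client messages in $\pi$. Let $\bar N(\pi)$ be its average over uniform pools.

The probability $K_X(\pi)$ equals $N(X,\pi)$ times a factor that depends only on $\pi$. Thus, whenever $\bar K(\pi)>0$,

$$K_X(\pi)/\bar K(\pi)=N(X,\pi)/\bar N(\pi).$$

Say that $\pi$ *fits* $X$ if its hypothesis predicts at least a $0.6$ fraction of the labels in $X$. For $\gamma>0$, define

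$$g_\gamma(X)=\Pr_{\pi\sim\bar K}\big[N(X,\pi)\ge\gamma\bar N(\pi)\text{ and }\pi\text{ does not fit }X\big].$$

*Uniform pools.* Draw a uniform $X$ and an independent $\pi\sim\bar K$. The joint law gives the event $N<\bar N/2$ at most half the mass that the product law gives it. By the total variation bound, its probability under the product law is at most $0.01$.

By Hoeffding's inequality, $\pi$ fits $X$ with probability at most $e^{-0.02\ell s}\le0.01$. So $\mathbb Eg_{1/2}(X)\ge0.98$. Markov's inequality shows that $g_{1/2}(X)\ge0.8$ with probability at least $0.9$.

*Learnable pools.* Draw the entries of $X$ from a distribution that the protocol learns, and draw $\pi\sim K_X$. The hypothesis has accuracy at least $0.7$ with probability at least $0.995$. The $\ell(s-1)$ unselected records are independent of it, so Hoeffding's inequality shows that $\pi$ fits $X$ with probability at least $0.99$.

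With probability at least $0.9$ over $X$, we then have $K_X(\pi\text{ does not fit }X)\le0.1$. For each such pool $g_{1/4}(X)\le0.4$, because $\bar K(\pi)\le4K_X(\pi)$ on the event that defines $g_{1/4}$.

### 3) The circuit

We use the set lower bound protocol of Goldwasser and Sipser [24], together with $\mathrm{AM}\subseteq\mathrm{NP/poly}$ for promise problems. They give polynomial-size nondeterministic circuits that take a circuit $C$ and an integer $n\ge1$ as input. These accept if $C$ has at least $n$ satisfying assignments, and reject if it has at most $n/2$.

By Hoeffding's inequality and a union bound over the $2^{d\ell s}$ pools, there is a list of $R=O(d\ell s)$ transcripts whose empirical frequencies approximate $g_{1/2}(X)$ and $g_{1/4}(X)$ within $0.1$ for every $X$. Hardwire these transcripts and the integers $\lceil\bar N(\pi)/2\rceil$.

On input $X$, accept if at least $0.6R$ of the listed transcripts both fail to fit $X$ and pass the lower bound test for $N(X,\pi)$ with $n=\lceil\bar N(\pi)/2\rceil$. The test applies because $N(X,\pi)$ counts the satisfying assignments of a circuit of size $\mathrm{poly}(T,s)$.

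If $g_{1/2}(X)\ge0.8$, at least $0.7R$ transcripts qualify. If $g_{1/4}(X)\le0.4$, at most $0.5R$ can qualify, whatever the witnesses. The circuit has size $(Te^\epsilon)^{O(1)}$ and both required properties. ∎

## Appendix D: Proof of the Corollary

(i) The lower bound follows from Theorem 3 and Conjecture A.

For the upper bound, use Theorem 1 with $\epsilon=1$, $\alpha=0.1$, $\kappa=e$ and $t=\lceil\sqrt d\rceil$. Take $\ell=2^{Ct}$ for a large integer constant $C$. The uniform distribution is $(t,1)$-mixing. By Lemma 1(ii), the protocol is therefore private at all but a $10^{-5}/(d\ell)$ fraction of datasets.

A noisy parity distribution has one nontrivial Fourier coefficient equal to $0.8$, and all its other nontrivial coefficients vanish. By (4) and Lemma 2, the server identifies that parity with probability $1-o(1)$.

(ii) Suppose that such protocols exist. Theorem 3 gives circuits of size at most $d^c$, on at most $d^c$ records, for some constant $c$. For large $k$, set $d=\lfloor2^{k/(3c)}\rfloor$.

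Given a truth table $F$ on $k$ bits, draw uniform features and label each by applying $F$ to its first $k$ bits. Let $\rho(F)$ be the probability that the circuit accepts. If $F$ has circuit size at most $d$, then $\rho(F)\le0.1$.

There are at most $2^{k/3}$ records, so their prefixes are distinct with probability $1-o(1)$. On that event, a uniformly random $F$ gives independent uniform labels. Thus $\mathbb E\rho(F)\ge0.89$, and at least three quarters of all truth tables have $\rho(F)\ge0.5$.

By Hoeffding's inequality and a union bound, we can hardwire $O(2^k)$ feature arrays whose acceptance frequency is within $0.1$ of $\rho(F)$ for every $F$. Accept $F$ if at least a $0.3$ fraction of these arrays lead to acceptance. This nondeterministic circuit has size $2^{O(k)}$. It accepts at least three quarters of all truth tables, and none of circuit size at most $d=2^{\Omega(k)}$. This contradicts Conjecture B.

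Finally, each Boolean gate can be computed by a constant number of ReLU units, which gives the statement for networks. ∎
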